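# Single linkage with a moving root learns the marginals of any binary latent tree model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a tree-structured graphical model whose low-order marginals, and hence predictions, are accurate. A polynomial-time, sample-optimal method is known when every vertex is observed and there is no external field. We remove both restrictions. For a binary latent tree model with $n$ observed variables, unknown topology and arbitrary parameters, our algorithm uses $O(k^6\eta^{-2}\log n)$ samples and returns a latent tree model whose $k$-variable marginals are all within $\eta$ in total variation. For each fixed $k$ this is optimal, and the guarantee is robust to misspecification. The algorithm applies single linkage to rescaled covariances, moving the root of the rescaling as it proceeds. It fits every covariance from below, and this one-sidedness lets us control the higher-order marginals.

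## 1 Introduction

Latent tree models describe observed variables through a tree of interactions, some of whose vertices are hidden. They include hidden Markov models and the standard models of phylogenetics, and conditional probabilities in them are cheap to compute. Recovering the tree itself requires bounds on the interaction strengths, and even then can need polynomially many samples [12]. A user who wants to predict one variable from a few others needs much less: a tree model with accurate low-order marginals. Bresler and Karzand [4] formalised this goal with the *local total variation* distance,

$$\mathrm{TV}_k(P,Q):=\max_{I\subseteq[n],\,|I|\le k}\ \tfrac12\|P_I-Q_I\|_1,$$

where $P_I$ is the marginal of $P$ on the coordinates $I$. Boix-Adserà, Bresler and Koehler [3] showed that, for fixed $k$, a tree Ising model can be learned to accuracy $\eta$ in polynomial time from $O(\eta^{-2}\log n)$ samples, whatever its interaction strengths. Both works assume that there are no hidden vertices and no external fields. To our knowledge it has remained open whether this rate is efficiently attainable when either assumption is dropped.

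We show that both can be dropped at once. The obstacle is computational. Empirical marginals are already accurate enough, but one must find a single tree model that agrees with all of them, when most of the true topology may be statistically invisible. Our algorithm (section 2.2) first fits the covariances, losing only a constant factor in entrywise error, and then chooses the biases of the hidden vertices. We prove that the result is accurate on marginals of every order $k$, with a loss polynomial in $k$ and independent of $n$ (section 3).

**Related work.** The polynomial-time guarantees we know of that allow hidden vertices or fields, with unrestricted parameters, are for full total variation and need polynomially many samples in $n$. For fully observed trees, about $n\log n/\eta^2$ samples suffice [2, 8]. Cryan, Goldberg and Goldberg [7] learn general binary latent trees with polynomial time and sample size. For latent trees without fields, Choo, Dagan, Daskalakis and Kandiros [6] use $O(n^{14}\eta^{-6}\log n)$ samples, or $O(n^4\eta^{-2}\log n)$ if the topology is known. They also bound total variation by differences of pairwise correlations. Section 3.4 compares these results with ours.

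Several of our tools are classical. Agarwala et al. [1] fit a tree metric under uniform additive error by fixing a root and solving an ultrametric problem as in [9]. In our setting the error in a distance grows exponentially with that distance, so we cannot rely on one root. The relation between second moments and merge heights that we use at each root appears, for martingales on trees, in Gray et al. [10, Lemma 1]. Assembling a tree from local fits is also the strategy of [3, 5]. Our parametrisation is a form of the description of binary tree models by moment inequalities [16]. Our comparison of two models combines graph folding [15] with the supermodular order [13], in the manner of Newman's covariance inequality [14].

## 2 Model and algorithm

### 2.1 Statistical model, tree and bias function

Let $\mathcal L_n$ be the set of *binary latent tree models*: laws of the states at $n$ labelled vertices of a $\{-1,1\}$-valued Markov chain indexed by a finite tree. The tree, the root distribution and the transition matrices are arbitrary, and the observed vertices need not be leaves. For $X\sim P$, write $\mu_I(P):=\mathbb E\prod_{i\in I}X_i$. For an array $\hat\mu$ with entries in $[-1,1]$, set

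$$\Delta(\hat\mu,P):=\max_{1\le|I|\le3}|\hat\mu_I-\mu_I(P)|,\qquad \Delta(P',P):=\Delta(\mu(P'),P).$$

Note that $\Delta(P',P)\le2\,\mathrm{TV}_3(P',P)$.

We work with a geometric description of these models. A *marked forest* $(F,p)$ is a finite forest with edge lengths in $[0,\infty)$, together with vertices $p_1,\dots,p_n$, not necessarily distinct. We view edges as segments and write $d$ for path distance, with $d=\infty$ between components. A *bias function* is a map $\phi:F\to\mathbb R$ with $|\phi(u)-\phi(v)|\le d(u,v)$. These objects define a Markov field $(\sigma_v)$, independent across components, whose law on an edge $uv$ is

$$\mathbb P(\sigma_u=s,\sigma_v=t)=\frac{e^{s\phi(u)+t\phi(v)}+st\,e^{-d(u,v)}}{4\cosh\phi(u)\cosh\phi(v)}.\tag{1}$$

The Lipschitz condition says exactly that these four numbers are non-negative. The state $\sigma_v$ has mean $\tanh\phi(v)$, and the correlation across the edge is $e^{-d(u,v)}$. We write $\mathrm{Law}(F,p,\phi)$ for the law of $(\sigma_{p_1},\dots,\sigma_{p_n})$. It belongs to $\mathcal L_n$.

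**Lemma 1.** *Under $\mathrm{Law}(F,p,\phi)$, coordinate $i$ has standard deviation $\omega_i=1/\cosh\phi(p_i)$. The covariances and third central moments are*

$$c_{ij}=\omega_i\omega_je^{-d(p_i,p_j)},\qquad \kappa_{ijl}=-2\sinh\phi(v)\sqrt{c_{ij}c_{jl}c_{il}},\tag{2}$$

*where $v$ is the median of $p_i,p_j,p_l$, and $\kappa_{ijl}=0$ if these points are not all in one component. Conversely, if a model in $\mathcal L_n$ has positive root and transition probabilities and non-singular transition matrices, then after flipping some coordinates it equals $\mathrm{Law}(T,p,\phi)$ for a connected $T$.*

All proofs are given in appendix A. Now root a tree at $p_x$, and define the *level* of a point $v$ to be $\omega_x^{-2}e^{2d(p_x,v)}$. By (2),

$$g_x(i,j):=\frac{c_{ij}}{c_{xi}c_{xj}}=\text{level of the most recent common ancestor of }p_i\text{ and }p_j.\tag{3}$$

This is the merge-height identity of [10] for the martingale obtained by centring each state and dividing it by its covariance with the root. It gives

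$$\omega_x^{-2}\le g_x(i,j)\le \frac{\omega_i^2}{c_{xi}^2},\qquad g_x(i,l)\ge\min\{g_x(i,j),g_x(j,l)\},\qquad g_x(y,i)\,g_y(x,i)=\frac1{c_{xy}^2}.\tag{4}$$

The last identity describes the effect of moving the root from $x$ to $y$.

### 2.2 Algorithm

Algorithm 1 fits a forest to interval estimates of the covariances. It runs single linkage on lower bounds for (3), and keeps only the part of the dendrogram that the current root estimates well. Each remaining block is fitted afresh from a root inside it.

> **Algorithm 1** Single linkage with a moving root, $\mathrm{Fit}(V,x)$
>
> **Input:** a set $V\subseteq[n]$ and a root $x\in V$. The numbers $\omega_i>0$, $\tau>0$, $L_{ij}=L_{ji}\ge0$ and $U_{ij}:=L_{ij}+\tau$ are shared by all calls.
>
> 1. Give each pair $i\ne j$ in $V\setminus\{x\}$ the weight $\max\{\omega_x^{-2},\,L_{ij}/(U_{xi}U_{xj})\}$. Let $\gamma_x(i,j)$ be the maximum, over paths from $i$ to $j$ in $V\setminus\{x\}$, of the smallest weight on the path.
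> 2. While some unassigned $y\in V\setminus\{x\}$ has $L_{xy}\ge\tau$, choose one with the largest $L_{xy}$. Call it a *pivot*, and assign the members of its *block*
> $$S(y):=\{y\}\cup\{i\in V\setminus\{x,y\}:\gamma_x(i,y)>2/L_{xy}\}.$$
> The indices in $V\setminus\{x\}$ left unassigned form the *remainder* $R$.
> 3. Build a tree rooted at $p'_x$ in which each pivot $y$ has a point $p'_y$ at level $\omega_y^2/L_{xy}^2$, and pivots $y,z$ have their most recent common ancestor at level $\gamma_x(y,z)$.
> 4. For each pivot with $|S(y)|>1$, compute $\mathrm{Fit}(S(y)\cup\{x\},y)$. Glue it to the tree by identifying the two copies of the segment $[p'_x,p'_y]$.
> 5. If $R\ne\emptyset$, add $\mathrm{Fit}(R,r)$, for any $r\in R$, as separate components.
>
> **Output:** the marked forest $(F',p')$, with distance $d'$ and covariances $c'_{ij}:=\omega_i\omega_je^{-d'(p'_i,p'_j)}$.

Algorithm 2 turns estimated moments into a model. In its first step, $i,j,l$ are distinct.

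> **Algorithm 2** Fitting a latent tree model
>
> **Input:** moments $\hat\mu_I\in[-1,1]$ for $1\le|I|\le3$, and a tolerance $\varepsilon>0$.
>
> 1. Set $m_i:=\hat\mu_i/(1+\varepsilon)$, $\omega_i:=(1-m_i^2)^{1/2}$, and
> $$\hat c_{ij}:=\frac{\hat\mu_{ij}-\hat\mu_i\hat\mu_j}{(1+\varepsilon)^2},\qquad \hat\kappa_{ijl}:=\frac{\hat\mu_{ijl}-\hat\mu_i\hat\mu_{jl}-\hat\mu_j\hat\mu_{il}-\hat\mu_l\hat\mu_{ij}+2\hat\mu_i\hat\mu_j\hat\mu_l}{(1+\varepsilon)^3}.$$
> 2. Set $L_{ij}:=\max\{|\hat c_{ij}|-3\varepsilon,0\}$ and $\tau:=6\varepsilon$. Let $G$ be the graph of pairs with $L_{ij}>0$. Choose signs $s_i$ with $s_is_j=\operatorname{sign}\hat c_{ij}$ on the edges of $G$.
> 3. Run algorithm 1 on each component of $G$, with any root. Let $(F',p')$ be the disjoint union of the outputs.
> 4. For each vertex $v$ of $F'$, let $[a_v,b_v]$ be the possibly unbounded interval of values $t$ satisfying both of the following:
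>    - $\tanh t=s_im_i$ whenever $p'_i=v$;
>    - $\big|2\sinh(t)\sqrt{c'_{ij}c'_{jl}c'_{il}}+s_is_js_l\hat\kappa_{ijl}\big|\le12000\,\varepsilon$ whenever $i,j,l$ are distinct and $p'_i,p'_j,p'_l$ have median $v$.
> 5. Set $\phi'(v):=\min_w\{b_w+d'(v,w)\}$.
>
> **Output:** the law $Q$ of $(s_iY_i)_{i\in[n]}$, where $Y\sim\mathrm{Law}(F',p',\phi')$.

On arbitrary input a step may be impossible, and the run then aborts. It also aborts if $\{x\}$ is not a block of a call made in step 4 of algorithm 1. Under the assumptions below, neither happens. Running times count operations on real numbers.

## 3 Performance analysis

### 3.1 Covariance error is bounded by a constant multiple of interval width

**A1.** *There is a connected marked tree whose covariances $c_{ij}=\omega_i\omega_je^{-d(p_i,p_j)}$ satisfy $L_{ij}\le c_{ij}\le U_{ij}$ for all $i\ne j$.*

**Theorem 1.** *Under **A1**, algorithm 1 runs in time $O(n^3)$, and its output satisfies*

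$$c_{ij}-81\tau\le c'_{ij}\le c_{ij}\qquad\text{for all distinct }i,j\in V.$$

The recursion can have depth of order $n$, but errors do not accumulate. The threshold defining the blocks ensures that an error passed from a root to the previous root is at least halved.

### 3.2 Marginal error is bounded by the error in the first three moments

**A2.** *The law $P$ belongs to $\mathcal L_n$, and $\Delta(\hat\mu,P)<\varepsilon$.*

**Theorem 2.** *Under **A2**, algorithm 2 runs in time $O(n^3)$ and returns $Q\in\mathcal L_n$, with $O(n)$ vertices, such that*

$$\mathrm{TV}_k(P,Q)\le2200\,k^3\varepsilon\qquad\text{for every }k\in[n].$$

The upper bound $c'\le c$ in theorem 1 is essential here. It implies that the fitted forest maps into the unknown true tree without stretching any distance. The true bias function can be pulled back along this map, which shows that the constraints in step 4 have a solution.

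Theorem 2 holds simultaneously for every $P$ satisfying **A2**. Taking $\hat\mu=\mu(P')$, applying it to both $P$ and $P'$, and letting $\varepsilon$ decrease to $\Delta(P',P)$ gives the following.

**Corollary 1.** *For all $P,P'\in\mathcal L_n$, on possibly different trees, $\mathrm{TV}_k(P,P')\le4400\,k^3\Delta(P',P)$.*

### 3.3 Logarithmically many samples are sufficient and necessary

Given $N$ samples, let $\hat\mu$ be their empirical moments. Run algorithm 2 with $\varepsilon=2^{-j}$ for $j=-2,\dots,\lceil\log_2N\rceil$. Let $\hat Q$ be an output minimising $\Delta(\hat\mu,\cdot)$ among the runs that do not abort. This estimator has no tuning parameters and takes time $O(n^3N)$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\delta\in(0,1)$, and let the samples be i.i.d. from any law $P$ on $\{-1,1\}^n$. With probability at least $1-\delta$, for all $k\in[n]$ and all $P^*\in\mathcal L_n$,*

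$$\mathrm{TV}_k(P,\hat Q)\le\mathrm{TV}_k(P,P^*)+Ck^3\left(\mathrm{TV}_3(P,P^*)+\sqrt{\frac{\log(n/\delta)}N}\right).\tag{5}$$

*In particular, if $P\in\mathcal L_n$, then $O(k^6\eta^{-2}\log(n/\delta))$ samples give $\mathrm{TV}_k(P,\hat Q)\le\eta$.*

*Conversely, let $\eta\le1/6$. Any estimator that achieves $\mathrm{TV}_1\le\eta$ with probability at least $2/3$ for every $P\in\mathcal L_n$ needs $N\ge(\frac23\log n-\log2)/(36\eta^2)$.*

### 3.4 Interpretation

For fixed $k$, theorem 3 shows that the sample complexity of learning $\mathcal L_n$ in polynomial time is $\Theta(\eta^{-2}\log n)$. This is the rate that [3] obtained for fully observed trees without fields.

Taking $k=n$ gives learning in full total variation from $O(n^6\eta^{-2}\log n)$ samples. This improves on the unknown-topology bound of [6] in both $n$ and $\eta$, and it allows fields.

Theorem 1 involves only second moments, so it also applies to Gaussian latent trees. Given a matrix within $\varepsilon$ of the correlation matrix of such a model, take $\omega_i=1$ and $\tau=2\varepsilon$, and choose signs as in algorithm 2. The result is a Gaussian latent tree with every correlation correct to within $162\varepsilon$.

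## 4 Limitations and opportunities

We have not optimised the constants or tested the method numerically, and we do not claim that the power of $k$ is sharp. The output may contain hidden vertices even when the true model has none. It still supports linear-time inference, but we have not shown how to obtain a fully observed output in the presence of fields. Finally, our arguments use the fact that every function of a binary state is affine. For larger alphabets the levels in (3) become matrices, and a substitute for single linkage would be needed.

# Appendices

## A Proofs and supporting theoretical results

*Proof of lemma 1.* The standardised state $\tilde\sigma_v:=(\sigma_v-\tanh\phi(v))\cosh\phi(v)$ takes the values $e^{-\phi(v)}$ and $-e^{\phi(v)}$. Its first three moments are $0$, $1$ and $-2\sinh\phi(v)$. Every function of a binary variable is affine, so

$$\mathbb E[\tilde\sigma_v\mid\sigma_u]=e^{-d(u,v)}\tilde\sigma_u\tag{6}$$

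on each edge, and hence along each path. This gives $c_{ij}$, and conditioning on the median gives $\kappa_{ijl}$. If the three points are not in one component, one of the states is independent of the other two, so $\kappa_{ijl}=0$.

For the converse, flip states, working away from the root, until every edge correlation is positive. Define edge lengths from these correlations and $\phi$ from the means. The law of a binary pair is determined by its means and correlation, so (1) holds. Non-negativity in (1) is the Lipschitz condition at the vertices, and we extend $\phi$ linearly along edges. ∎

By (6), subdividing an edge or suppressing an unmarked vertex of degree two does not change $\mathrm{Law}(F,p,\phi)$. Nor does deleting an unmarked leaf, or inserting or contracting an edge of length zero. We use these operations freely. In particular, every forest may be taken to have $O(n)$ vertices.

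### A.1 Proof of Theorem 1

Assume **A1**. Each weight in step 1 is at most the corresponding value of $g_x$. The first two properties in (4) therefore give, in every call,

$$\max\Big\{\omega_x^{-2},\frac{L_{ij}}{U_{xi}U_{xj}}\Big\}\le\gamma_x(i,j)\le g_x(i,j).\tag{7}$$

Concatenating paths gives

$$\gamma_x(i,l)\ge\min\{\gamma_x(i,j),\gamma_x(j,l)\}.\tag{8}$$

The next lemma collects the properties of the blocks.

**Lemma 2.** *The blocks of a call $\mathrm{Fit}(V,x)$ are disjoint, and the following hold for each pivot $y$.*

*(i) If $i\in S(y)$, then $U_{xi}\le2L_{xy}$. If also $j\in V\setminus(S(y)\cup\{x\})$, then $\gamma_x(i,j)=\gamma_x(y,j)\le2/L_{xy}$, and hence $\gamma_x(i,j)U_{xi}\le4$.*

*(ii) If $i\in S(y)\setminus\{y\}$, then $g_y(x,i)<1/(2c_{xy})$.*

*(iii) In the call $\mathrm{Fit}(S(y)\cup\{x\},y)$, the set $\{x\}$ is a block.*

*Proof.* Let $z$ be a pivot chosen before $y$. Since $y\notin S(z)$, we have $\gamma_x(y,z)\le2/L_{xz}\le2/L_{xy}$, so $z\notin S(y)$. Any other common member of the two blocks would give $\gamma_x(y,z)>2/L_{xz}$ by (8). Thus the blocks are disjoint.

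(i) By disjointness, $i$ was unassigned when $y$ was chosen. So $U_{xi}\le L_{xy}+\tau\le2L_{xy}$. The bound $\gamma_x(y,j)\le2/L_{xy}$ holds because $j\notin S(y)$. If $i\ne y$, then $\gamma_x(i,y)>\gamma_x(y,j)$, and (8) forces $\gamma_x(i,j)=\gamma_x(y,j)$.

(ii) By (7), $g_x(y,i)>2/L_{xy}\ge2/c_{xy}$. Now apply the last identity in (4).

(iii) For any pivot $z\ne x$ of the new call, (7) and (i) give

$$\gamma_y(x,z)\le\frac{c_{xz}}{c_{xy}c_{yz}}\le\frac{U_{xz}}{L_{xy}L_{yz}}\le\frac2{L_{yz}}.$$

So $x$ is not in the block of $z$. As $L_{xy}\ge\tau$, it follows that $x$ becomes a pivot. Its block has no other member, because (7) and (ii) give $\gamma_y(x,i)<1/(2c_{xy})\le2/L_{xy}$. ∎

**Proposition 1.** *Algorithm 1 is well defined and runs in time $O(n^3)$. In each call $\mathrm{Fit}(V,x)$:*

- *covariances computed in recursive calls are preserved;*
- *$c'_{xy}=L_{xy}$ for every pivot $y$;*
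- *$c'_{ij}=0$ if exactly one of $i,j$ is in $R$;*
- *if $i$ and $j$ are in different blocks, then*

$$c'_{ij}=\gamma_x(i,j)\,c'_{xi}\,c'_{xj}.\tag{9}$$

*Proof.* Apart from $x$, the calls made by $\mathrm{Fit}(V,x)$ receive disjoint subsets of $V\setminus\{x\}$. By lemma 2(iii), none of them passes $x$ any further. Each index is therefore a root at most once. There are at most $n$ calls, and each costs $O(n^2)$ when $\gamma_x$ is computed from a maximum spanning tree.

For step 3, (4) and (7) give $\omega_x^{-2}\le\gamma_x(y,z)\le\omega_y^2/L_{xy}^2$. The inequality between the outer terms also holds when $y$ is the only pivot. Take one segment from the root for each pivot, and identify the segments of $y$ and $z$ up to level $\gamma_x(y,z)$. By (8) these identifications are consistent, and they give the required tree. The level of $p'_y$ makes $c'_{xy}=L_{xy}$.

We now argue by induction from the deepest calls upwards. In the call rooted at $y$, the index $x$ is a pivot, so $c'_{xy}=L_{xy}$ there too. The two segments in step 4 thus have equal length. Gluing along them produces a forest in which both pieces embed isometrically. This proves every claim except (9).

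Let $i\in S(y)$ and $j\in S(z)$ with $y\ne z$. By lemma 2(i), $\gamma_x(i,j)=\gamma_x(y,z)$. If $p'_i$ or $p'_j$ lies outside the component of $p'_x$, both sides of (9) vanish. Assume otherwise.

If $i\ne y$, then $x$ and $i$ lie in different blocks of the call rooted at $y$. By induction, $c'_{xi}=\gamma_y(x,i)L_{xy}c'_{yi}$. By (3), applied to the fitted tree, the path from $p'_x$ to $p'_i$ leaves the segment $[p'_x,p'_y]$ at level

$$\frac{c'_{yi}}{c'_{xi}L_{xy}}=\frac1{L_{xy}^2\,\gamma_y(x,i)}>\frac{2c_{xy}}{L_{xy}^2}\ge\frac2{L_{xy}}\ge\gamma_x(y,z).$$

The strict inequality uses (7) and lemma 2(ii). So this path contains the most recent common ancestor of $p'_y$ and $p'_z$, which is also true when $i=y$. The same holds for $j$. Parts of different recursive forests that lie off their gluing segments are disjoint. The paths to $p'_i$ and $p'_j$ therefore separate exactly at that ancestor, and (3) gives (9). ∎

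*Proof of theorem 1.* Put $e_{ij}:=U_{ij}-c'_{ij}$. We prove, from the deepest calls upwards, that each call $\mathrm{Fit}(V,x)$ satisfies

$$c'_{ij}\le c_{ij},\qquad e_{xi}\le10\tau\quad(i\ne x),\qquad e_{ij}\le81\tau\tag{10}$$

for distinct $i,j\in V$. Since $c_{ij}\le U_{ij}$, this proves the theorem.

**Upper bound on $c'_{ij}$.** By proposition 1 and induction, the bound holds unless $i$ and $j$ are in different blocks. In particular it holds for all pairs containing $x$. For different blocks, (7) and (9) give $c'_{ij}\le g_x(i,j)c_{xi}c_{xj}=c_{ij}$. Consequently every $e_{ij}$ is non-negative.

**A recursion for the error.** For $i,j$ in different blocks, (7) gives $U_{ij}\le\tau+\gamma_x(i,j)U_{xi}U_{xj}$. Subtracting (9),

$$e_{ij}\le\tau+\gamma_x(i,j)U_{xj}\,e_{xi}+\gamma_x(i,j)c'_{xi}\,e_{xj}.\tag{11}$$

**Pairs containing the root.** If $i\in R$, then $e_{xi}=U_{xi}<2\tau$. If $i$ is a pivot, then $e_{xi}=\tau$. Otherwise $i\in S(y)\setminus\{y\}$ for some pivot $y$, and we consider the call rooted at $y$.

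If $i$ is in the remainder of that call, then $c_{yi}<2\tau$. Lemma 2(ii) gives $c_{xi}=g_y(x,i)c_{xy}c_{yi}<\tau$, so $e_{xi}<2\tau$.

If $i$ is not in the remainder, then $x$ and $i$ are in different blocks of that call. There, (11) reads

$$e_{xi}\le\tau+\gamma_y(x,i)U_{yi}\,e_{yx}+\gamma_y(x,i)L_{xy}\,e_{yi}.$$

We have $\gamma_y(x,i)U_{yi}\le4$ by lemma 2(i), and $\gamma_y(x,i)L_{xy}\le\frac12$ by (7) and lemma 2(ii). Also $e_{yx}=\tau$, and $e_{yi}\le10\tau$ by induction. Hence $e_{xi}\le\tau+4\tau+5\tau=10\tau$.

**Other pairs.** Pairs within one block or within $R$ are covered by induction. If $i\in R$ and $j$ is in a block, then (7) and lemma 2(i) give

$$e_{ij}=U_{ij}\le\tau+\gamma_x(i,j)U_{xj}U_{xi}\le9\tau.$$

If $i$ and $j$ are in different blocks, both coefficients in (11) are at most $4$. So $e_{ij}\le\tau+40\tau+40\tau=81\tau$. ∎

### A.2 Supporting material and proof for Theorem 2

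We use two comparison results: one changes the tree and the other changes the bias function. Both rely on a *monotone construction*. Since the correlation in (1) is non-negative, the state at one end of an edge can be generated as a non-decreasing function of the state at the other end, using an independent uniform variable. Given these uniform variables, every state in a branch is a non-decreasing function of the state at the base of the branch.

**Proposition 2.** *Let $P=\mathrm{Law}(T,p,\phi)$ with $T$ connected. Let $(F',p')$ satisfy $d'(p'_i,p'_j)\ge d(p_i,p_j)$ for all $i,j$. Then there is a bias function $\phi^\circ$ on $F'$, with $\phi^\circ(p'_i)=\phi(p_i)$ for all $i$, such that $P^\circ:=\mathrm{Law}(F',p',\phi^\circ)$ satisfies*

$$\|P_I-P^\circ_I\|_1\le\sum_{\{i,j\}\subseteq I}(c_{ij}-c'_{ij})\qquad\text{for all }I\subseteq[n].$$

*Here $c$ and $c'$ are the covariances of $P$ and $P^\circ$, and the sum is over two-element subsets.*

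*Proof.* **Construction of $\phi^\circ$.** The map $\pi(p'_i):=p_i$ is well defined and 1-Lipschitz. Extend it to the other vertices of $F'$ one at a time. For a new vertex $v$, consider the closed balls in $T$ with centre $\pi(u)$ and radius $d'(u,v)$, where $u$ ranges over the vertices already treated. They intersect pairwise by the triangle inequality. Pairwise intersecting subtrees of a tree have a common point, and we choose one as $\pi(v)$. Map each edge at constant speed onto the segment between the images of its ends, and set $\phi^\circ:=\phi\circ\pi$.

**Transforming $P^\circ$ into $P$.** Join the components of $F'$ into a tree by edges of infinite length, meaning zero correlation. This leaves $P^\circ$ unchanged. We then make two kinds of move.

First, *shorten* each edge $uv$ to length $d(\pi(u),\pi(v))$. The biases at the vertices still satisfy the Lipschitz condition. Contract edges of length zero, and let $\pi$ map every remaining edge isometrically. Subdivide $T$ at the images of vertices, and subdivide the current tree at the preimages of the vertices of $T$, with biases given by $\phi\circ\pi$. Now $\pi$ maps edges to edges.

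Second, suppose two vertices have the same image. The path between them maps to a closed walk in a tree, which must backtrack. So there are distinct edges $wu$ and $wv$ with $\pi(u)=\pi(v)$. *Fold* them by identifying the two edges, including the vertices $u$ and $v$. The result is a tree with one edge fewer. After finitely many folds $\pi$ is an embedding, and the law at the marked points is $P$.

**Effect of a move.** Call $f:\{-1,1\}^I\to\mathbb R$ supermodular if $f(a\vee b)+f(a\wedge b)\ge f(a)+f(b)$ for all $a,b$. Equivalently, all its mixed second differences are non-negative. We claim that neither move decreases $\mathbb Ef$.

For a shortening of $uv$, generate the two sides of the edge from $\sigma_u$ and $\sigma_v$ by the monotone construction, and condition on the uniform variables. For a fold, do the same for the branches beyond $u$ and $v$, and condition also on $\sigma_w$ and all other states outside these branches.

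In both cases $f$ becomes a function $h(\sigma_u,\sigma_v)$. The configurations produced by $(1,1)$ and $(-1,-1)$ are the join and meet of those produced by $(1,-1)$ and $(-1,1)$. Hence

$$h(s,t)=h_0+h_1s+h_2t+h_3st\qquad\text{with }h_3\ge0.$$

A shortening preserves the means of $\sigma_u$ and $\sigma_v$ and does not decrease their correlation. A fold replaces two conditionally i.i.d. states by two equal states with the same conditional law. Neither decreases the conditional expectation of $h$, which proves the claim. Thus $\mathbb E_{P^\circ}f\le\mathbb E_Pf$.

**Conclusion.** Let $|\psi|\le1$, and set $f(a):=\psi(a)+\sum_{\{i,j\}\subseteq I}a_ia_j$. Each mixed second difference of the sum equals $4$, and each one of $\psi$ is at least $-4$. So $f$ is supermodular. The two laws have the same means, and therefore

$$\mathbb E_{P^\circ}\psi-\mathbb E_P\psi\le\sum_{\{i,j\}\subseteq I}(c_{ij}-c'_{ij}).$$

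Taking the supremum over $\psi$ completes the proof. ∎

**Proposition 3.** *Let $\phi_0$ and $\phi_1$ be bias functions on $(F,p)$ that agree at the marked points. Let $P^0,P^1$ be the associated laws, with third central moments $\kappa^0,\kappa^1$. Then, summing over three-element subsets,*

$$\|P^0_I-P^1_I\|_1\le\sum_{\{i,j,l\}\subseteq I}|\kappa^0_{ijl}-\kappa^1_{ijl}|\qquad\text{for all }I\subseteq[n].$$

*Proof.* Forget the marks outside $I$. Using the operations listed after the proof of lemma 1, assume that the marked points are distinct vertices of degree at most one, and that every other vertex has degree three. For $t\in[0,1]$, the function $\phi_t:=(1-t)\phi_0+t\phi_1$ is a bias function. Let $P^t$ be its law.

By (1), the joint mass function of all the states is

$$\prod_v\mathbb P(\sigma_v)\prod_{uv\text{ an edge}}\big(1+e^{-d(u,v)}\tilde\sigma_u\tilde\sigma_v\big).$$

Expand the second product over subsets of edges, and sum out the unmarked states. An unmarked vertex $v$ contributes $1$, $0$, $1$ or $z_v:=-2\sinh\phi_t(v)$, according to whether $0$, $1$, $2$ or $3$ of its edges are selected. So $P^t_I$ depends on $t$ only through the numbers $z_v$, and is affine in each of them.

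Fix an unmarked $v$, and let $I_1,I_2,I_3$ index the marked points in its three branches. The same expansion shows that the conditional mass function of $X_{I_a}$ given $\sigma_v$ is $P^t_{I_a}+\tilde\sigma_vf_a$, where neither $P^t_{I_a}$ nor $f_a$ involves $z_v$. By conditional independence,

$$\frac{\partial P^t_I}{\partial z_v}=f_1\otimes f_2\otimes f_3\otimes(\text{law of the other components}).$$

Let $X^+\ge X^-$ be the states produced from $\sigma_v=1$ and $\sigma_v=-1$ by the monotone construction. The two values of $\tilde\sigma_v$ differ by $D:=2\cosh\phi_t(v)$. With $\lambda_i:=\omega_ie^{-d(v,p_i)}$, equation (6) gives

$$D\|f_a\|_1\le2\,\mathbb P(X^+_{I_a}\ne X^-_{I_a})\le\sum_{i\in I_a}\mathbb E[X_i^+-X_i^-]=D\sum_{i\in I_a}\lambda_i.$$

It follows that

$$\Big\|\frac{\partial P^t_I}{\partial z_v}\Big\|_1\le\Lambda_v:=\sum_{i\in I_1,\,j\in I_2,\,l\in I_3}\lambda_i\lambda_j\lambda_l,$$

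and $\Lambda_v$ does not depend on $t$. Each $z_v$ is monotone in $t$, so integration gives $\|P_I^0-P_I^1\|_1\le\sum_v|z_v(1)-z_v(0)|\Lambda_v$. By (2), a triple with median $v$ has $\kappa_{ijl}=z_v\lambda_i\lambda_j\lambda_l$. Every triple has at most one median, and the result follows. ∎

*Proof of theorem 2.* The output depends only on $\hat\mu$ and $\varepsilon$, and the inequality in **A2** is strict. By perturbing $P$ and passing to the limit, we may assume that its root and transition probabilities are positive and its transition matrices are non-singular.

**Matching the means.** Let $X\sim P$. Independently for each $i$, keep $X_i$ with probability $1/(1+\varepsilon)$, and otherwise replace it by an independent sign with mean $(\hat\mu_i-\mu_i(P))/\varepsilon\in(-1,1)$. The resulting law $\tilde P$ is a latent tree model, with one extra edge per observed vertex, and

$$\mathrm{TV}_k(P,\tilde P)\le k\varepsilon.\tag{12}$$

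Its means are exactly the $m_i$. For distinct indices, its covariances $\tilde c$ and third central moments $\tilde\kappa$ are those of $P$ divided by $(1+\varepsilon)^2$ and $(1+\varepsilon)^3$ respectively. All raw moments lie in $[-1,1]$, so **A2** gives

$$|\hat c_{ij}-\tilde c_{ij}|\le3\varepsilon,\qquad|\hat\kappa_{ijl}-\tilde\kappa_{ijl}|\le13\varepsilon.\tag{13}$$

**Fitting the forest.** By lemma 1, multiplying the coordinates of $\tilde P$ by suitable signs $s_i^*$ gives a law $\mathrm{Law}(T,p,\phi)$ with $T$ connected. Its covariances are $c_{ij}=|\tilde c_{ij}|$ and its standard deviations are the $\omega_i$. By (13), **A1** holds with $\tau=6\varepsilon$, and $\operatorname{sign}\hat c_{ij}=s_i^*s_j^*$ on the edges of $G$. So the signs in step 2 exist, and on each component of $G$ either $s=s^*$ or $s=-s^*$.

Within a component of $G$, theorem 1 gives $0\le c_{ij}-c'_{ij}\le486\varepsilon$. The same holds between components, where $c'_{ij}=0$ and $c_{ij}\le\tau$. In particular $d'(p'_i,p'_j)\ge d(p_i,p_j)$, and proposition 2 supplies a bias function $\phi^\circ$.

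Negate $\phi^\circ$ on the trees of $F'$ where $s=-s^*$. By (1), this has the same effect on the law as flipping all states in those trees. Let $Q^\circ$ be the law that algorithm 2 would output with this $\phi^\circ$ in place of $\phi'$. Then $Q^\circ$ has means $m_i$, and

$$\|\tilde P_I-Q^\circ_I\|_1\le486\binom{|I|}2\varepsilon.\tag{14}$$

**Fitting the biases.** A product of three centred signs has absolute value at most $8$. By (13) and (14), the third central moments of $Q^\circ$ differ from $\hat\kappa$ by at most

$$(8\cdot3\cdot486+13)\varepsilon<12000\,\varepsilon.$$

By (2), this and the agreement of the means say that $\phi^\circ(v)\in[a_v,b_v]$ at every vertex.

The formula in step 5 is McShane's construction [11]. The function $\phi'$ is finite because each tree contains a marked point, and it is 1-Lipschitz as a minimum of 1-Lipschitz functions. Taking $w=v$ gives $\phi'(v)\le b_v$. Also $b_w+d'(v,w)\ge\phi^\circ(w)+d'(v,w)\ge\phi^\circ(v)$ for every $w$, so $\phi'(v)\ge a_v$.

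Thus $\phi'$ agrees with $\phi^\circ$ at the marked points, and the third central moments of $Q$ and $Q^\circ$ differ by at most $24000\,\varepsilon$. Combining proposition 3 with (12) and (14),

$$\mathrm{TV}_k(P,Q)\le\left(k+243\binom k2+12000\binom k3\right)\varepsilon\le2200\,k^3\varepsilon.$$

Step 3 takes time $O(n^3)$ by theorem 1. After tabulating distances and common ancestors, step 4 takes constant time per triple. The other steps also take time $O(n^3)$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** The abort rule keeps the number of calls to algorithm 1 at most $n$ on any input. So every run takes time $O(n^3)$, and every run that does not abort returns a member of $\mathcal L_n$. Its first three moments can be computed from (2) in time $O(n^3)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\Delta(\hat\mu,P)\le\sqrt{2\log(2n^3/\delta)/N}.$$

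Work on this event. Fix $P^*\in\mathcal L_n$, and put

$$\Delta^*:=\Delta(\hat\mu,P^*)\le\Delta(\hat\mu,P)+2\,\mathrm{TV}_3(P,P^*).$$

Since $\Delta^*\le2$, one of the tolerances tried satisfies $\Delta^*<\varepsilon\le2\Delta^*+1/N$. By theorem 2 with $k=3$, that run returns a model $Q$ with $\Delta(\hat\mu,Q)=O(\varepsilon)$. The selection rule gives $\Delta(\hat\mu,\hat Q)=O(\varepsilon)$, and hence $\Delta(P^*,\hat Q)=O(\varepsilon)$. Corollary 1 now gives $\mathrm{TV}_k(P^*,\hat Q)=O(k^3\varepsilon)$ for every $k$, and (5) follows from the triangle inequality.

**Lower bound.** For $j\in[n]$, let $P_j\in\mathcal L_n$ have independent coordinates, with mean $6\eta$ at coordinate $j$ and mean zero elsewhere. Distinct $P_j$ are at $\mathrm{TV}_1$ distance $3\eta$, so an estimate with accuracy $\eta$ identifies $j$. The Kullback–Leibler divergence of $P_j$ from the uniform law is at most $36\eta^2$. For uniformly random $j$, Fano's inequality bounds the probability of identifying $j$ by

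$$\frac{36N\eta^2+\log2}{\log n}.$$

This must be at least $2/3$, which gives the stated bound. ∎
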